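# MiSoSouP without the Stock: Mining Interesting Subgroups with Sampling and Markov's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the main theorem of Riondato and Vandin on approximating the top-$k$ subgroups of a dataset from a random sample. The original proof bounds a pseudodimension and then invokes a general uniform convergence theorem. Ours needs neither step. The probability of misestimating a subgroup is at most proportional to its variance, and the variances sum to at most $d/4$ when each transaction supports at most $d$ subgroups. A union bound then shows that $16\varepsilon^{-2}\ln(2d/\delta)$ transactions suffice, which is always fewer than the original theorem requires. The only probabilistic tools are Markov's inequality and the union bound.

**Key Words and Phrases:** Subgroup Discovery, Random Sampling, Tail Bounds

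> *"Faites simple."* – attributed to A. Escoffier

## 1 INTRODUCTION

*Subgroup discovery* looks for describable parts of a dataset on which a target attribute behaves unusually. When the dataset is large, one would like to mine a random sample instead. The sample must then estimate the qualities of all subgroups at once, and there may be very many of them.

Riondato and Vandin [12] showed that the sample size need not depend on the total number of subgroups. It is enough to know the largest number $d$ of subgroups supported by a *single* transaction. Their main theorem [12, Thm. 4.12] says that

$$S=\frac{16}{\varepsilon^2}\left(\lfloor\log_2 d\rfloor+1+\ln\frac1\delta\right) \tag{1}$$

random transactions estimate every 1-quality to within $\varepsilon/4$, with probability at least $1-\delta$. The guarantee for their algorithm MiSoSouP-1 [12, Thm. 4.13] is derived from it.

Their proof uses seven lemmas to bound a pseudodimension. It then applies a theorem of Li, Long, and Srinivasan [5], which rests on symmetrization, chaining, and Haussler's packing bound [3]. The aim of this route is to avoid a union bound over all subgroups. We show that the union bound is enough, provided that each subgroup is charged in proportion to its variance.

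### 1.1 Contributions

- We prove the main theorem from first principles, for every dataset, language, and $\varepsilon,\delta\in(0,1)$, with a sample size smaller than (1). The whole argument is Sect. 4.1.3.
- We establish the constant in (1). The bound of [5] is given up to an unspecified universal constant, which [12, Thm. 3.4] takes to be 1. Our proof does not rely on that choice.
- We recover the guarantees of the algorithms for the 1-quality and the 2-quality (Sects. 4.1.5 and 4.2). The step from accurate estimates to a top-$k$ approximation uses a condition that is implicit in [12]. We state it, and show in App. A that it cannot be dropped. The main theorem does not involve it.
- We prove the pseudodimension bound [12, Thm. 4.4] in one paragraph (Sect. 4.1.4), although nothing else here depends on it.

We do not revisit the $1/2$-quality variant or the pseudodimension lower bound of [12].

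## 2 RELATED WORK

The problem, the estimators, the algorithms, and the parameter $d$ come from Riondato and Vandin [12], who build on the analysis of frequent itemsets by Riondato and Upfal [11]. We know of no other published proof of the bound (1). Our Lemma 4.1 and Thm. 4.4 are condensed forms of arguments in [12]. The product form (2) of the estimator also appears in [10].

Treating different estimates differently within a union bound is an established idea. Borassi and Natale [1] use it for betweenness centrality. The closest work in data mining is by Pellegrina and Vandin [9, Thm. 4.6]. They derive a sample size for betweenness from the largest variance and the sum of the expectations, by bounding a sum of tail probabilities through a knapsack problem. Cohen and Kontorovich [2] obtain dimension-free bounds for empirical means of binary coordinates, handling frequent and rare coordinates separately. Our tail bound is linear in the variance, so we need neither an optimization nor a split into cases.

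The device behind that tail bound comes from matrix concentration with *intrinsic dimension*, developed by Hsu, Kakade, and Zhang [4] and Minsker [8] (see also Tropp [13, Ch. 7]). One applies Markov's inequality to an exponential that has been modified to vanish at zero, and, as in [8], bounds its expectation linearly in the variance. Martinez-Taboada and Ramdas [6, 7] refine the method, and the function $\cosh x-1$ that we use appears in [7]. Lemma 4.3 is a scalar instance of this method, and we claim no novelty for the device. Our contribution is to observe that this instance, together with the variance bound (7), replaces the learning-theoretic analysis of [12] with no loss in the constants. None of the cited results is used in our proofs.

## 3 PRELIMINARIES

The setting is that of [12], with lighter notation.

### 3.1 Subgroup discovery

A *dataset* $\mathcal D$ is a finite, non-empty bag of *transactions*. Each transaction $t$ has some description attributes and a *target* $t.T\in\{0,1\}$. For a bag $\mathcal A$ of transactions, $\mathsf m_{\mathcal A}(f)$ denotes the average of a function $f$ over $\mathcal A$. We write $\mu$ for the average target in $\mathcal D$. As in [12], it is known to the algorithm.

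A *subgroup* $Y$ is a condition on the description attributes, and a *language* $\mathcal L$ is a set of subgroups. Let $\chi_Y(t)=1$ if $t$ *supports* (satisfies) $Y$, and $\chi_Y(t)=0$ otherwise. Define

$$d=\max_{t\in\mathcal D}\sum_{Y\in\mathcal L}\chi_Y(t).$$

We take $1\le d<\infty$, since (1) is undefined otherwise. The set $\mathcal L_{\mathcal D}$ of subgroups supported by some transaction of $\mathcal D$ is then finite.

*3.1.1 Quality measures.* The *generality* of $Y$ is $\mathsf g(Y)=\mathsf m_{\mathcal D}(\chi_Y)$. Let $\mu(Y)$ be the average target of the transactions of $\mathcal D$ that support $Y$, or 0 if there are none. For $p\in\{1,2\}$, the *$p$-quality* of $Y$ is

$$\mathsf q^{(p)}(Y)=\mathsf g(Y)^p\,(\mu(Y)-\mu).$$

*3.1.2 Approximations.* Fix $1\le k\le|\mathcal L_{\mathcal D}|$. Let $\mathsf r^{(p)}$ be the $k$-th largest $p$-quality in $\mathcal L_{\mathcal D}$, counting multiplicities, and let

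$$\mathsf{TOP}_p(k,\mathcal D)=\{Y\in\mathcal L_{\mathcal D}:\mathsf q^{(p)}(Y)\ge \mathsf r^{(p)}\}.$$

**Definition 3.1** ([12, Def. 3.3]). A set $\mathcal B\subseteq\mathcal L\times[-1,1]$ is an *$\varepsilon$-approximation* to $\mathsf{TOP}_p(k,\mathcal D)$ if:

1. every subgroup of $\mathsf{TOP}_p(k,\mathcal D)$ occurs in a pair of $\mathcal B$;
2. every $(Y,q_Y)\in\mathcal B$ has $\mathsf q^{(p)}(Y)\ge \mathsf r^{(p)}-\varepsilon$;
3. every $(Y,q_Y)\in\mathcal B$ has $|q_Y-\mathsf q^{(p)}(Y)|\le\varepsilon/4$.

### 3.2 Pseudodimension

This notion is needed only in Sect. 4.1.4. A function $f:\mathcal D\to\mathbb R$ *cuts out* of a finite set $B\subseteq\mathcal D\times\mathbb R$ the subset $\{(t,x)\in B:x\le f(t)\}$. A family $\mathcal F$ *shatters* $B$ if each subset of $B$ is cut out by some $f\in\mathcal F$. The *pseudodimension* $\mathsf{PD}(\mathcal F)$ is the largest size of a shattered set.

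## 4 ALGORITHMS AND THEIR ANALYSIS

Throughout, $\varepsilon,\delta\in(0,1)$, and $\mathcal S=\{t_1,\dots,t_n\}$ is a bag of $n$ independent uniform draws from $\mathcal D$.

### 4.1 MiSoSouP for 1-quality

We first recall the estimator and explain why uniformly accurate estimates are enough. We then prove the main theorem.

#### 4.1.1 The 1-quality as an average

For $Y\in\mathcal L$, let

$$\rho_Y(t)=\chi_Y(t)\,(t.T-\mu)\in[-\mu,\,1-\mu]. \tag{2}$$

Summing over the transactions that support $Y$ gives $\mathsf m_{\mathcal D}(\rho_Y)=\mathsf g(Y)(\mu(Y)-\mu)=\mathsf q^{(1)}(Y)$. The estimate of this value is $\tilde{\mathsf q}^{(1)}(Y)=\mathsf m_{\mathcal S}(\rho_Y)$.

#### 4.1.2 Sufficient condition for an $\varepsilon$-approximation

This step is the same for both values of $p$, so we drop the superscripts. Let $\tilde{\mathsf q}:\mathcal L\to[-1,1]$ be the estimates. The algorithm ranks a collection $\mathcal K$ of subgroups, finds the $k$-th largest estimate $\tilde{\mathsf r}$ on $\mathcal K$, and returns

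$$\mathcal B=\{(Y,\tilde{\mathsf q}(Y)):Y\in\mathcal K,\ \tilde{\mathsf q}(Y)\ge\tilde{\mathsf r}-\varepsilon/2\}. \tag{3}$$

Call $\mathcal K$ *admissible* if $\mathcal L_{\mathcal D}\subseteq\mathcal K\subseteq\mathcal L$ and the $k$-th largest value of $\mathsf q$ on $\mathcal K$ is $\mathsf r$. The choice $\mathcal K=\mathcal L_{\mathcal D}$ is always admissible. The choice $\mathcal K=\mathcal L$ is also admissible when $\mathsf r\ge0$, because subgroups outside $\mathcal L_{\mathcal D}$ have quality 0. The proof of [12, Thm. 4.1] uses admissibility tacitly (see App. A).

**Lemma 4.1.** *If $\mathcal K$ is admissible and*

$$|\tilde{\mathsf q}(Y)-\mathsf q(Y)|\le\varepsilon/4\quad\text{for every }Y\in\mathcal L, \tag{4}$$

*then $\mathcal B$ is an $\varepsilon$-approximation to $\mathsf{TOP}_p(k,\mathcal D)$.*

*Proof.* Changing every entry of a list by at most $\varepsilon/4$ changes its $k$-th largest entry by at most $\varepsilon/4$. Hence $\tilde{\mathsf q}(Y)-\tilde{\mathsf r}$ and $\mathsf q(Y)-\mathsf r$ differ by at most $\varepsilon/2$. If the second is non-negative, the first is at least $-\varepsilon/2$, which gives Property 1. If the first is at least $-\varepsilon/2$, the second is at least $-\varepsilon$, which gives Property 2. Property 3 follows from (4). □

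#### 4.1.3 Bound to the sample size

The following statement contains [12, Thm. 4.12].

**Theorem 4.2 (Main theorem).** *If*

$$n\ge\frac{16}{\varepsilon^2}\ln\frac{2d}{\delta}, \tag{5}$$

*then the estimates $\tilde{\mathsf q}^{(1)}$ satisfy (4) with probability at least $1-\delta$. The sample size $S$ in (1), rounded in either direction, satisfies (5).*

The proof uses one lemma, a tail bound with the variance as a factor.

**Lemma 4.3.** *Let $Z$ be the sum of $n$ independent copies of a random variable $X$ with $\mathbb E X=0$, $|X|\le1$, and variance $v\le1/4$. Let $0<\xi\le1/2$, and suppose that $u=e^{n\xi^2}$ is at least 2. Then*

$$\Pr(|Z|\ge n\xi)\le\frac{8v}{u}.$$

*Proof.* For $|x|\le1$, the exponential series gives $e^x\le1+x+x^2$. Taking $x=\pm2\xi X$ and using independence,

$$\mathbb E\,e^{\pm2\xi Z}\le(1+4\xi^2v)^n\le u^{4v}\le1+4v(u-1). \tag{6}$$

The last step holds because the convex function $s\mapsto u^s$ lies below its chord on $[0,1]$.

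The variable $W=e^{2\xi Z}+e^{-2\xi Z}-2$ is non-negative, and $\mathbb E W\le8v(u-1)$ by (6). If $|Z|\ge n\xi$, then $W\ge u^2-2\ge u(u-1)$. By Markov's inequality, this has probability at most $8v/u$. □

*Proof of Thm. 4.2.* Let $t$ be uniform in $\mathcal D$, and let $v_Y$ be the variance of $\rho_Y(t)$. By (2), $v_Y\le\mathbb E[\chi_Y(t)(t.T-\mu)^2]$. Since $\mathbb E[(t.T-\mu)^2]=\mu(1-\mu)\le1/4$ and $\sum_Y\chi_Y(t)\le d$, we get

$$v_Y\le\frac14\qquad\text{and}\qquad\sum_{Y\in\mathcal L_{\mathcal D}}v_Y\le\frac d4. \tag{7}$$

The values of $\rho_Y$ lie in an interval of length 1, so $X=\rho_Y(t)-\mathsf q^{(1)}(Y)$ has mean 0 and $|X|\le1$. Apply Lemma 4.3 with $\xi=\varepsilon/4$, noting that (5) gives $u\ge2d/\delta\ge2$. Subgroups outside $\mathcal L_{\mathcal D}$ have $\rho_Y\equiv0$ and are estimated exactly. Therefore

$$\Pr\big(\text{(4) fails}\big)\le\sum_{Y\in\mathcal L_{\mathcal D}}\frac{8v_Y}{u}\le\frac{2d}{u}\le\delta.$$

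It remains to compare (1) with (5). Let $m=\lfloor\log_2d\rfloor+1$, so that $d\le2^m-1$. Then $\ln(2d)\le m-0.2$. For $m=1,2$, this follows from $\ln2<0.8$ and $\ln6<1.8$. For $m\ge3$, we have $\ln(2d)<0.7(m+1)\le m-0.2$. Thus $S$ exceeds the right side of (5) by at least $3.2/\varepsilon^2>1$. □

#### 4.1.4 Bound to the pseudodimension

The pseudodimension bound is of independent interest, so we prove it too. The counting idea is that of [11] and [12, Lemmas 4.8 and 4.9]. It can be applied directly, without first restricting the form of a shattered set.

**Theorem 4.4** ([12, Thm. 4.4]). *The family $\mathcal P=\{\rho_Y:Y\in\mathcal L\}$ has $\mathsf{PD}(\mathcal P)\le\lfloor\log_2d\rfloor+1$.*

*Proof.* Let $B$ be a non-empty shattered set, and fix $(t,x)\in B$. Every subgroup $Y$ that $t$ does not support has $\rho_Y(t)=0$. The subsets cut out by these subgroups therefore all contain $(t,x)$ if $x\le0$, and all omit it if $x>0$. The $2^{|B|-1}$ subsets of $B$ that do the opposite must be cut out by distinct subgroups that $t$ supports. Hence $2^{|B|-1}\le d$. □

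#### 4.1.5 The algorithm

MiSoSouP-1 draws a sample of size (1), computes the estimates $\tilde{\mathsf q}^{(1)}$, and returns the set (3). Lemma 4.1 and Thm. 4.2 together give its guarantee.

**Theorem 4.5** (cf. [12, Thm. 4.13]). *Let $\mathcal K$ be admissible. The output of MiSoSouP-1 is an $\varepsilon$-approximation to $\mathsf{TOP}_1(k,\mathcal D)$ with probability at least $1-\delta$. The same holds for any sample size that satisfies (5).*

### 4.2 MiSoSouP for 2-quality

Since $\mathsf q^{(2)}=\mathsf g\,\mathsf q^{(1)}$, MiSoSouP-2 uses the estimate $\tilde{\mathsf q}^{(2)}=\tilde{\mathsf g}\,\tilde{\mathsf q}^{(1)}$, where $\tilde{\mathsf g}(Y)=\mathsf m_{\mathcal S}(\chi_Y)$. Its sample size in [12] is

$$\frac{\lfloor\log_2d\rfloor+1+\ln(2/\delta)}{\big(\sqrt{1+\varepsilon/4}-1\big)^2}\ \ge\ \frac{64}{\varepsilon^2}\ln\frac{4d}{\delta},$$

where we used $\sqrt{1+\varepsilon/4}-1\le\varepsilon/8$ and $\ln(2d)\le\lfloor\log_2 d\rfloor+1$. A smaller sample is enough.

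**Theorem 4.6** (cf. [12, Thm. 4.16]). *If $n\ge36\varepsilon^{-2}\ln(4d/\delta)$, then the estimates $\tilde{\mathsf q}^{(2)}$ satisfy (4) with probability at least $1-\delta$. In that event, for admissible $\mathcal K$, the set (3) is an $\varepsilon$-approximation to $\mathsf{TOP}_2(k,\mathcal D)$.*

*Proof.* The function $\chi_Y/2$ takes values in $[0,1/2]$ and has variance at most $\mathsf g(Y)/4$, so these variances also satisfy (7). Apply Lemma 4.3, with $\xi=\varepsilon/6$ and $u\ge4d/\delta$, to the centered versions of all the $\rho_Y$ and all the $\chi_Y/2$. Outside an event of probability at most $4d/u\le\delta$, every $Y$ has

$$|\tilde{\mathsf q}^{(1)}(Y)-\mathsf q^{(1)}(Y)|\le\varepsilon/6\qquad\text{and}\qquad|\tilde{\mathsf g}(Y)-\mathsf g(Y)|\le\varepsilon/3.$$

The positive and negative parts of $\rho_Y$ each have mean at most $\mu(1-\mu)$, so $|\mathsf q^{(1)}(Y)|\le1/4$. Omitting the argument $Y$,

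$$|\tilde{\mathsf q}^{(2)}-\mathsf q^{(2)}|\le\tilde{\mathsf g}\,|\tilde{\mathsf q}^{(1)}-\mathsf q^{(1)}|+|\mathsf q^{(1)}|\,|\tilde{\mathsf g}-\mathsf g|\le\frac\varepsilon6+\frac\varepsilon{12}=\frac\varepsilon4.$$

The last claim follows from Lemma 4.1. □

## 5 CONCLUSIONS

The sample size of MiSoSouP follows from two facts: the variances of all subgroups sum to at most $d/4$, and each subgroup is misestimated with probability at most proportional to its variance. This gives a self-contained proof with explicit constants and a somewhat smaller sample.

The bound (7) uses only the *average* number of subgroups supported by a transaction. The guarantee under (5) therefore remains valid when $d$ is replaced by any number that is at least 1 and at least that average.

## REFERENCES

[1] Michele Borassi and Emanuele Natale. 2016. KADABRA is an ADaptive Algorithm for Betweenness via Random Approximation. In *ESA '16*, 20:1–20:18.

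[2] Doron Cohen and Aryeh Kontorovich. 2023. Local Glivenko-Cantelli. In *COLT '23*. arXiv:2209.04054.

[3] David Haussler. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 2, 217–232.

[4] Daniel Hsu, Sham M. Kakade, and Tong Zhang. 2012. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electron. Commun. Probab.* 17, 14, 1–13.

[5] Yi Li, Philip M. Long, and Aravind Srinivasan. 2001. Improved Bounds on the Sample Complexity of Learning. *J. Comput. System Sci.* 62, 3, 516–527.

[6] Diego Martinez-Taboada and Aaditya Ramdas. 2026. Intrinsic dimension concentration inequalities for self-adjoint operators. arXiv:2602.13465.

[7] Diego Martinez-Taboada and Aaditya Ramdas. 2026. Intrinsic-dimension empirical Bernstein inequalities for bounded self-adjoint operators. arXiv:2605.15278.

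[8] Stanislav Minsker. 2017. On Some Extensions of Bernstein's Inequality for Self-adjoint Operators. *Statist. Probab. Lett.* 127, 111–119. arXiv:1112.5448.

[9] Leonardo Pellegrina and Fabio Vandin. 2021. SILVAN: Estimating Betweenness Centralities with Progressive Sampling and Non-uniform Rademacher Bounds. arXiv:2106.03462.

[10] Leonardo Pellegrina and Fabio Vandin. 2024. Efficient Discovery of Significant Patterns with Few-Shot Resampling. *PVLDB* 17, 10. arXiv:2406.11803.

[11] Matteo Riondato and Eli Upfal. 2014. Efficient Discovery of Association Rules and Frequent Itemsets through Sampling with Tight Performance Guarantees. *ACM Trans. Knowl. Discov. Data* 8, 4, Article 20.

[12] Matteo Riondato and Fabio Vandin. 2020. MiSoSouP: Mining Interesting Subgroups with Sampling and Pseudodimension. *ACM Trans. Knowl. Discov. Data* 14, 5, Article 56.

[13] Joel A. Tropp. 2015. An Introduction to Matrix Concentration Inequalities. arXiv:1501.01571.

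## A ON THE COLLECTION THAT IS RANKED

In [12], the exact threshold $\mathsf r$ is defined by ranking $\mathcal L_{\mathcal D}$, while the estimated threshold $\tilde{\mathsf r}$ is defined by ranking $\mathcal L$. The derivation of [12, Eq. (8)] then assumes that at most $k-1$ of the ranked subgroups have quality above $\mathsf r$. This assumption is exactly the admissibility of $\mathcal L$. It fails only when $\mathsf r<0$ and some subgroup of $\mathcal L$ is absent from $\mathcal D$. In that case the top-$k$ guarantee can fail as well.

For an example, let $\mathcal D$ have one description attribute $A$ and the two transactions $(a,1)$ and $(b,0)$. Let $\mathcal L$ consist of "$A=a$", "$A=b$", and "$A=c$". Their 1-qualities are $1/4$, $-1/4$, and $0$. For $k=2$, the set $\mathsf{TOP}_1(k,\mathcal D)$ consists of the first two subgroups.

On any sample, the three estimates are respectively non-negative, non-positive, and zero, so ranking $\mathcal L$ gives $\tilde{\mathsf r}=0$. If $\varepsilon<1/3$ and (4) holds, the estimate for "$A=b$" is at most $-1/4+\varepsilon/4<-\varepsilon/2$. That subgroup is then missing from (3), which violates Property 1 of Def. 3.1. So admissibility cannot be omitted from Lemma 4.1 or Thm. 4.5. Theorems 4.2 and 4.4 involve no ranking and hold without it.
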